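\documentclass[letterpaper,11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{geometry}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bv}[1]{\mathbf{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Recurrent Neural Networks \\ The Number of Negative Eigenvalues of the Feedback Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we find how many negative eigenvalues the Hessian of a recurrent neural network (RNN) can have with respect to its $m \times m$ feedback matrix. For piecewise linear activations the answer for a feedforward layer is zero, and the Kronecker product expression of Naumov predicts the same for RNNs. We show that for linear RNNs with a convex loss the exact answer is $\lceil 3m^{2}/4 \rceil$, and that almost every feedback matrix is a stationary point attaining this number for some data. For ReLU networks the answer is $\lceil 3m^{2}/4 \rceil$ with three time steps and $m^{2}$ with four or more. For general piecewise affine activations, $t$ time steps and a mini-batch of size $r$, it is $km-\lfloor k^{2}/4 \rfloor$, where $k=\min\{r(t-2),2m-1\}$. In particular, the feedback matrix can be a nondegenerate local maximum if and only if $r(t-2) \ge 2m-1$.
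\end{abstract}

\section{Introduction}

Recurrent neural networks (RNNs) have long been a standard model for sequential data \cite{Elman1990}. They differ from feedforward neural networks (FNNs) in that a single feedback matrix $U \in \R^{m \times m}$ is applied at every time step. Their gradient is computed by backward propagation through time \cite{Werbos1990}, and products with their Hessian by a similar recurrence \cite{Pearlmutter1994}.
\par
The number of negative eigenvalues of a symmetric matrix $H$, counted with multiplicity, is called its \textit{index} and is denoted by $\ind(H)$. At a nondegenerate stationary point the index of the Hessian distinguishes minima, saddles and maxima. At any point it is the least rank of a correction that makes the Hessian positive semidefinite. The effect of negative eigenvalues on training has been studied experimentally in \cite{Alain2019,Dauphin2014}.
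\par
For FNNs with a convex loss and piecewise linear activations, such as the rectified linear unit (ReLU), Botev, Ritter and Barber \cite{Botev2017} showed that the Hessian with respect to any one weight matrix has index zero. They concluded that the loss has no differentiable strict local maxima. More is known for linear FNNs, including the type of their stationary points \cite{Kawaguchi2016} and bounds on the rank of their Hessian \cite{Singh2021}.
\par
Naumov \cite{Naumov2017} treated FNNs and RNNs together. That paper shows that for $t$ time steps and a mini-batch of size $r$ the gradient has rank at most $rt$, and writes the Hessian as a sum of $t^{2}$ Kronecker products. For ReLU networks its expression for the feedback Hessian $H_{u}$ \cite[Corollary 4]{Naumov2017} has the form $M^{T}AM$ with $A$ positive semidefinite. It would therefore imply that $\ind(H_{u})=0$, as in FNNs.
\par
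However, this expression is only the Gauss--Newton part of $H_{u}$. A single ReLU neuron with feedback $u>0$, inputs $1,0,0$ and final target $1$ has the loss $\frac{1}{2}(u^{2}-1)^{2}$, whose second derivative is negative at $u=1/2$. The missing term is well known, and is discarded on purpose in methods such as \cite{Martens2011}. It vanishes at a minimum with zero error, which is the case analyzed for linear RNNs in \cite{Zucchet2024}. A different omission in \cite{Naumov2017}, of the blocks that couple different layers, was noted in \cite{Bakker2018}.
\par
We ask how much of the claimed convexity can be recovered, that is, how large $\ind(H_{u})$ can be. We work with piecewise affine activations, so that every negative eigenvalue is caused by the recurrence itself. We are not aware of earlier bounds on this index other than those that follow from the rank of $H_{u}$. The negative squares of symbolic Hessians of noncommutative polynomials were counted in \cite{Dym2007}, but that is a different quantity.

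\section{Contributions}

Our results are expressed through the function
\begin{equation}
\phi(k) = km - \lfloor k^{2}/4 \rfloor = m^{2} - \left( m-\lfloor k/2 \rfloor \right)\left( m-\lceil k/2 \rceil \right)
\label{phi}
\end{equation}
which is strictly increasing for $0 \le k \le 2m-1$, with $\phi(m)=\lceil 3m^{2}/4 \rceil$ and $\phi(2m-1)=m^{2}$.
\par
First, we show that every linear RNN with a convex loss satisfies
\begin{equation}
\ind(H_{u}) \le \lceil 3m^{2}/4 \rceil
\label{three_quarters}
\end{equation}
whatever the data and the number of time steps. This cannot be improved for any $m$. Every $U$ with distinct eigenvalues is a stationary point with equality in \eqref{three_quarters} for some mini-batch of $m$ sequences of length $m+2$ (Theorem \ref{thm_linear}).
\par
Then, we show that for ReLU networks the largest index over all weights and data is
\begin{equation}
\max \ind(H_{u}) = \left\{ \begin{array}{ll} 0 & \text{if } t \le 2 \\ \lceil 3m^{2}/4 \rceil & \text{if } t=3 \\ m^{2} & \text{if } t \ge 4 \end{array} \right.
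\label{relu_values}
\end{equation}
(Theorem \ref{thm_relu}). In both settings the fraction $3/4$ can be approached with eigenvalues whose size relative to $||H_{u}||_{2}$ does not decay with $m$ (Corollary \ref{cor_robust}).
\par
Also, we obtain a second order counterpart of the rank-$rt$ bound on the gradient. Over all piecewise affine activations, and for all $m$, $r$ and $t \ge 3$, we have
\begin{equation}
\max \ind(H_{u}) = \phi\left( \min\{ r(t-2), 2m-1 \} \right)
\end{equation}
and $U$ can be a nondegenerate local maximum exactly when $r(t-2) \ge 2m-1$ (Theorem \ref{thm_batch}).
\par
The upper bounds come from subspaces on which the missing term is nonnegative, as in the inertia bound of graph theory \cite{Cvetkovic1971}. The main work is to attain them. For three ReLU steps, for instance, that term is a combination of the products $X_{ij}X_{jl}$ of entries of a perturbation $X$. Only $m$ of its $m^{2}$ variables appear squared, yet it must be negative definite on three quarters of the dimensions. We construct such forms in Theorem \ref{thm_hankel}, by viewing $X$ as a polynomial in two variables and dividing it repeatedly by their difference.

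\section{Recurrent Neural Network (RNN)}

\subsection{Forward Propagation}

Let us consider a recurrent layer with $m$ neurons, weights $W$, feedback $U$ and bias $\bv{b}$. It maps the input sequences $\bv{x}_{p}^{(s)}$ of a mini-batch to the states
\begin{eqnarray}
\bv{z}_{p}^{(s)} &=& \bv{f}(\bv{y}_{p}^{(s)}) \label{forward1} \\
\bv{y}_{p}^{(s)} &=& W\bv{x}_{p}^{(s)} + U\bv{z}_{p}^{(s-1)} + \bv{b} \label{forward2}
\end{eqnarray}
for $p=1,...,r$ and $s=1,...,t$, with $\bv{z}_{p}^{(0)}=\bv{0}$. The activation $\bv{f}:\R^{m} \to \R^{m}$ is continuous and piecewise affine. The network is \textit{linear} if $\bv{f}(\bv{y})=\bv{y}$, and is a \textit{ReLU network} if $\bv{f}(\bv{y})=\max(\bv{0},\bv{y})$ component-wise. A general $\bv{f}$ may mix the components, as in the deep transition networks of \cite{Pascanu2014}.
\par
We always assume that $\bv{f}$ is affine in a neighborhood of each $\bv{y}_{p}^{(s)}$, and we denote its Jacobian there by $J_{p}^{(s)}$. The states are then polynomials in the feedback matrix near $U$.
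\par
The loss is $\mathcal{E}=\ell(\bv{z})$, where $\bv{z}$ collects all the states and $\ell$ is convex and twice continuously differentiable near $\bv{z}$. We write $H_{u}$ for the $m^{2} \times m^{2}$ Hessian of $\mathcal{E}$ with respect to $U$. Stationary points and local maxima are also meant with respect to $U$.
\par
Notice that this setting covers any level of a stacked ReLU network, away from the kinks of its activations. The lower levels only supply the inputs, while the upper levels compose the loss with a locally affine map. Our examples need only one layer, with $W=I$, $\bv{b}=\bv{0}$ and the squared loss
\begin{equation}
\mathcal{E} = \frac{1}{2} \sum_{p=1}^{r} \sum_{s=a}^{t} || \bv{z}_{p}^{(*,s)} - \bv{z}_{p}^{(s)} ||_{2}^{2}
\label{squared_loss}
\end{equation}
used in \cite{Naumov2017}, where $\bv{z}_{p}^{(*,s)}$ are the targets and $1 \le a \le t$.

\subsection{Backward Propagation (Through Time)}

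Let us fix the inputs and arbitrary constant vectors $\bv{e}_{p}^{(s)}$. We call the function
\begin{equation}
g = \sum_{p=1}^{r} \sum_{s=1}^{t} \bv{e}_{p}^{(s)^{T}} \bv{z}_{p}^{(s)}
\label{readout}
\end{equation}
of the feedback matrix a \textit{readout}. It is a \textit{final readout} if $\bv{e}_{p}^{(s)}=\bv{0}$ for $s<t$. A linear combination of readouts is again a readout, because mini-batches can be concatenated.

\begin{Lemma}
\label{lem_readout}
Let the network be defined in \eqref{forward1} and \eqref{forward2}, and the readout in \eqref{readout}. Then $g(U+X) = g(U) + \tr(G^{T}X) + Q_{g}(X) + O(||X||^{3})$, where
\begin{equation}
G = \sum_{p=1}^{r} \sum_{s=2}^{t} \bv{v}_{p}^{(s)} \bv{z}_{p}^{(s-1)^{T}}
\qquad \text{and} \qquad
Q_{g}(X) = \sum_{p=1}^{r} \sum_{s=3}^{t} \bv{v}_{p}^{(s)^{T}} X \bv{d}_{p}^{(s-1)}
\label{GQ}
\end{equation}
with $\bv{v}_{p}^{(t+1)}=\bv{d}_{p}^{(0)}=\bv{0}$ and
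\begin{eqnarray}
\bv{v}_{p}^{(s)} &=& J_{p}^{(s)^{T}} \left( \bv{e}_{p}^{(s)} + U^{T}\bv{v}_{p}^{(s+1)} \right) \label{backward} \\
\bv{d}_{p}^{(s)} &=& J_{p}^{(s)} \left( U\bv{d}_{p}^{(s-1)} + X\bv{z}_{p}^{(s-1)} \right) \label{tangent}
\end{eqnarray}
\end{Lemma}

\begin{proof}
We drop the subscript $p$. Suppose that $\bv{c}^{(0)}=\bv{0}$ and $\bv{c}^{(s)} = J^{(s)}(U\bv{c}^{(s-1)}+\bv{h}^{(s)})$. Using \eqref{backward} we have
\begin{equation}
\bv{e}^{(s)^{T}}\bv{c}^{(s)} + \bv{v}^{(s+1)^{T}}U\bv{c}^{(s)} = \bv{v}^{(s)^{T}}U\bv{c}^{(s-1)} + \bv{v}^{(s)^{T}}\bv{h}^{(s)}
\end{equation}
and summing over $s$ gives $\sum_{s} \bv{e}^{(s)^{T}}\bv{c}^{(s)} = \sum_{s} \bv{v}^{(s)^{T}}\bv{h}^{(s)}$.
\par
Let us replace $U$ by $U+X$ in \eqref{forward2}. The first order terms of the states satisfy the above recurrence with $\bv{h}^{(s)}=X\bv{z}^{(s-1)}$, so they equal $\bv{d}^{(s)}$. The second order terms satisfy it with $\bv{h}^{(s)}=X\bv{d}^{(s-1)}$. Since $\bv{z}^{(0)}=\bv{d}^{(0)}=\bv{d}^{(1)}=\bv{0}$, we obtain \eqref{GQ}.
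\end{proof}

\subsection{Hessian and Second Order Effects}

The index of a quadratic form $Q$ on $\R^{m \times m}$ is the largest dimension of a subspace on which it is negative definite. Hence a small perturbation of $Q$ cannot decrease the index. Also, if $Q \ge 0$ on a subspace of dimension $d$, then $\ind(Q) \le m^{2}-d$.

\begin{Lemma}
\label{lem_hessian}
Let $g$ be the readout with $\bv{e}_{p}^{(s)} = \partial \ell / \partial \bv{z}_{p}^{(s)}$, evaluated at $U$. Then the gradient of $\mathcal{E}$ is $G$, and $\ind(H_{u}) \le \ind(Q_{g})$.
\par
Conversely, let $g$ be any readout with $\bv{e}_{p}^{(s)}=\bv{0}$ for $s<a$, and use the targets $\bv{z}_{p}^{(*,s)} = \bv{z}_{p}^{(s)} - \rho \bv{e}_{p}^{(s)}$ in \eqref{squared_loss}. Then the gradient of $\mathcal{E}$ is $\rho G$. As $\rho \to \infty$ the matrix $H_{u}/(2\rho)$ converges to the matrix of $Q_{g}$, and $\ind(H_{u})=\ind(Q_{g})$ for all large $\rho$.
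\end{Lemma}

\begin{proof}
Let $\bv{d}$ collect the vectors in \eqref{tangent}. By the chain rule the gradient is $G$, and the quadratic form of $H_{u}$ is $\bv{d}^{T}(\nabla^{2}\ell)\bv{d} + 2Q_{g}(X)$. The first term is nonnegative, which proves the first part. In the second part $\partial \ell / \partial \bv{z}_{p}^{(s)} = \rho\bv{e}_{p}^{(s)}$, so the form of $H_{u}$ is $2\rho Q_{g}$ plus a nonnegative form that does not depend on $\rho$.
\end{proof}

\section{Quadratic Forms on Matrices}

For a subspace $\mathcal{B} \subseteq \R^{m \times m}$, let $\mathcal{Q}(\mathcal{B})$ be the linear span of the quadratic forms
\begin{equation}
X \mapsto \tr(AXBX) \qquad \text{with } A \in \R^{m \times m} \text{ and } B \in \mathcal{B}
\end{equation}
and let $\nu(\mathcal{B})$ be the largest index of a form in $\mathcal{Q}(\mathcal{B})$. Notice that for invertible $S$ and $T$ the substitution $Y=TXS$ gives $\tr(AXSBTX)=\tr(S^{-1}AT^{-1}YBY)$. Therefore,
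\begin{equation}
\nu(S\mathcal{B}T) = \nu(\mathcal{B})
\label{invariance}
\end{equation}
We will combine forms using the following version of a lemma of Finsler \cite{Finsler1937}.

\begin{Lemma}
\label{lem_finsler}
Let $Q \le 0$ on a subspace $L$, and let $Q'$ be negative definite on the subspace $\{X \in L : Q(X)=0\}$. Then $Q+\epsilon Q'$ is negative definite on $L$ for all small $\epsilon>0$.
\end{Lemma}

\begin{proof}
The unit vectors of $L$ with $Q' \ge 0$ form a compact set on which $Q<0$. Hence $Q+\epsilon Q'<0$ on this set for small $\epsilon$. At all other unit vectors $Q \le 0$ and $Q'<0$.
\end{proof}

\subsection{Hankel Matrices}

In this subsection rows and columns are numbered $0,...,m-1$. Let $\pi(\xi)=\sum_{l=0}^{k}\pi_{l}\xi^{l}$ be a real monic polynomial of degree $k$ with $\pi(0) \ne 0$. We denote by $\mathcal{H}_{\pi}$ the space of $m \times m$ Hankel matrices $[h_{i+j}]$ given by real sequences with
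\begin{equation}
\sum_{l=0}^{k} \pi_{l} h_{d+l} = 0 \qquad \text{for all integers } d
\label{recurrence}
\end{equation}
Any $k$ consecutive terms of such a sequence can be prescribed, and they determine the rest.
\par
Let $\bv{w}(\xi) = [1,\xi,...,\xi^{m-1}]^{T}$. If $\pi$ has distinct real roots $\mu_{1},...,\mu_{k}$, then the sequences $h_{d}=\mu_{i}^{d}$ span the solutions of \eqref{recurrence}. In that case $\mathcal{H}_{\pi}$ is spanned by the rank-$1$ matrices $\bv{w}(\mu_{i})\bv{w}(\mu_{i})^{T}$.

\begin{Theorem}
\label{thm_hankel}
Let $1 \le k \le 2m-1$, and suppose that $\pi$ has $k$ distinct real roots or that $k=m$. Then $\nu(\mathcal{H}_{\pi}) \ge \phi(k)$.
\end{Theorem}

\begin{proof}
Let $\alpha = m-\lfloor k/2 \rfloor$ and $\beta = m-\lceil k/2 \rceil$, so that $\alpha+\beta=2m-k$ and $\phi(k)=m^{2}-\alpha\beta$. Let $N$ be the space of matrices whose leading $\alpha \times \alpha$ block and trailing $\beta \times \beta$ block are both zero. These blocks may overlap, and the second one may be empty. We first handle the two blocks, at the cost of $\alpha\beta$ dimensions, and then handle $N$ at no cost.
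\par
\textit{Step 1: the two blocks.} Take the solution of \eqref{recurrence} with
\begin{equation}
h_{\alpha} = ... = h_{\alpha+k-2} = 0 \qquad \text{and} \qquad h_{\alpha+k-1}=1
\end{equation}
Then $h_{\alpha-1} \ne 0$, since otherwise $k$ consecutive terms would vanish. Because $\alpha+k-1=2m-\beta-1$, its Hankel matrix splits as $B=B'+B''$, where $B'$ contains the entries with $i+j \le \alpha-1$ and $B''$ those with $i+j \ge 2m-\beta-1$. The matrix $B'$ is supported on the leading $\alpha \times \alpha$ block and $B''$ on the trailing $\beta \times \beta$ block. On these blocks they are anti-triangular with a nonzero anti-diagonal, and hence invertible.
\par
Let $Y'$ be the product of the leading blocks of $B'$ and $X$, and let $Y''$ be the product of the trailing blocks of $B''$ and $X$. Since $\tr(B''XB'X)=\tr(B'XB''X)$, we have
\begin{equation}
Q_{0}(X) := \tr\left( (B''-B')XBX \right) = \tr(Y''Y'') - \tr(Y'Y')
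\end{equation}
Let $L$ be the space of all $X$ for which $Y'$ is symmetric and $Y''$ is skew-symmetric. As $\alpha-\beta$ is $0$ or $1$, its codimension is at most
\begin{equation}
\frac{\alpha(\alpha-1)}{2} + \frac{\beta(\beta+1)}{2} = \alpha\beta
\end{equation}
On $L$ we have $Q_{0} = -||Y''||_{F}^{2}-||Y'||_{F}^{2}$, which vanishes exactly on $N$. By Lemma \ref{lem_finsler} it remains to find a form $Q_{1} \in \mathcal{Q}(\mathcal{H}_{\pi})$ that is negative definite on $N$.
\par
\textit{Step 2: the space $N$, for distinct real roots.} Let us associate with $X$ the polynomial
\begin{equation}
F(\xi,\eta) = \bv{w}(\xi)^{T}X\bv{w}(\eta) = \sum_{i,j} X_{ij}\xi^{i}\eta^{j}
\end{equation}
If $X \in N$, then all its monomials have total degree between $\alpha$ and $\alpha+k-2$. Let $N_{j}$ consist of those $X \in N$ for which $(\xi-\eta)^{j}$ divides $F$. Then $N_{0}=N$, while $N_{m}=\{0\}$ because $F$ has degree less than $m$ in $\xi$. For $j=0,...,m-1$ define
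\begin{equation}
q_{j}(X) = (-1)^{j+1} \sum_{i=1}^{k} \frac{\partial^{j}F}{\partial \xi^{j}}(\mu_{i},\mu_{i}) \, \frac{\partial^{j}F}{\partial \eta^{j}}(\mu_{i},\mu_{i})
\label{qj}
\end{equation}
Let $\bv{w}=\bv{w}(\mu_{i})$, and let $\bv{a}$ be the $j$-th derivative of $\bv{w}(\xi)$ at $\mu_{i}$. The $i$-th product in \eqref{qj} is $(\bv{a}^{T}X\bv{w})(\bv{w}^{T}X\bv{a}) = \tr(\bv{a}\bv{a}^{T}X\bv{w}\bv{w}^{T}X)$, so that $q_{j} \in \mathcal{Q}(\mathcal{H}_{\pi})$.
\par
For $X \in N_{j}$ write $F=(\xi-\eta)^{j}R$. The two derivatives in \eqref{qj} are then $j!R(\mu_{i},\mu_{i})$ and $(-1)^{j}j!R(\mu_{i},\mu_{i})$, and therefore
\begin{equation}
q_{j}(X) = -(j!)^{2} \sum_{i=1}^{k} R(\mu_{i},\mu_{i})^{2} \le 0
\end{equation}
Since $(\xi-\eta)^{j}$ is homogeneous, the monomials of $R$ have total degree between $\alpha-j$ and $\alpha-j+k-2$. Thus $\xi^{j-\alpha}R(\xi,\xi)$ is a polynomial of degree at most $k-2$. The $k$ roots $\mu_{i}$ are distinct and nonzero, so $q_{j}(X)=0$ if and only if $R(\xi,\xi)$ vanishes identically. This means that $\xi-\eta$ divides $R$, that is, $X \in N_{j+1}$.
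\par
We can now apply Lemma \ref{lem_finsler} for $j=m-1,...,0$. At each step, $q_{j}$ plus a small multiple of a form that is negative definite on $N_{j+1}$ is negative definite on $N_{j}$. The last step gives $Q_{1}$.
\par
\textit{Step 3: the space $N$, for $k=m$ and arbitrary roots.} Now $\alpha+\beta=m$, and we partition all matrices into blocks of these sizes. Every $X \in N$ is a sum $X^{+}+X^{-}$, where $X^{+}$ contains only the block $X_{12}$ and $X^{-}$ only the block $X_{21}$. For any $B$ we have
\begin{equation}
XBX = \left[ \begin{matrix} X_{12}B_{22}X_{21} & X_{12}B_{21}X_{12} \\ X_{21}B_{12}X_{21} & X_{21}B_{11}X_{12} \end{matrix} \right]
\label{blocks}
\end{equation}
Apply Step 2 to some polynomial with $m$ distinct nonzero real roots. It gives a form $\tilde{Q}_{1} = \sum_{i} \tr(\tilde{A}_{i}X\tilde{B}_{i}X)$, with Hankel matrices $\tilde{B}_{i}$, that is negative definite on $N$.
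\par
The off-diagonal blocks of a Hankel matrix involve only the $m-1$ consecutive terms $h_{\alpha},...,h_{\alpha+m-2}$. Hence there is $B_{i} \in \mathcal{H}_{\pi}$ with the same off-diagonal blocks as $\tilde{B}_{i}$. Let $A_{i}$ be $\tilde{A}_{i}$ with its diagonal blocks set to zero. Using \eqref{blocks}, for $X \in N$ we obtain
\begin{equation}
Q_{1}(X) := \sum_{i} \tr(A_{i}XB_{i}X) = \tilde{Q}_{1}(X^{+}) + \tilde{Q}_{1}(X^{-})
\end{equation}
which is negative unless $X=0$.
\end{proof}

\subsection{Polynomials in a Matrix}

Let $\R[U]$ be the space of real polynomials in $U$, which is spanned by $I,U,...,U^{m-1}$. The matrix $U$ is \textit{nonderogatory} if these powers are linearly independent. This holds whenever its eigenvalues, real or complex, are distinct, and therefore for almost every $U$.

\begin{Lemma}
\label{lem_algebra}
For every $U \in \R^{m \times m}$ we have $\nu(\R[U]) \le \lceil 3m^{2}/4 \rceil$, with equality if $U$ is nonderogatory.
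\end{Lemma}

\begin{proof}
Let $Q \in \mathcal{Q}(\R[U])$. Suppose first that $U$ has an invariant subspace $\mathcal{S}$ of dimension $\lfloor m/2 \rfloor$ or $\lceil m/2 \rceil$. The matrices $X$ that vanish on $\mathcal{S}$ and have their range in $\mathcal{S}$ form a space of dimension $\lfloor m^{2}/4 \rfloor$. They satisfy $XBX=0$ for all $B \in \R[U]$, so $Q$ vanishes on this space and the bound follows.
\par
Otherwise, the real Schur form shows that $m=2n$ and that $U$ is similar to a block upper triangular matrix with diagonal blocks of sizes $n-1$, $2$ and $n-1$, where the middle block has no real eigenvalue. By \eqref{invariance} we may assume that $U$ has this form. The middle block is a linear combination of $I$ and a real matrix $K$ with $K^{2}=-I$. Consider the matrices
\begin{equation}
X = \left[ \begin{matrix} 0 & X_{12} & X_{13} \\ 0 & X_{22} & X_{23} \\ 0 & 0 & 0 \end{matrix} \right] \qquad \text{with } X_{22} \in \text{span}\{I,K\}
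\end{equation}
For $B \in \R[U]$ the block $(i,j)$ of $XBX$ is $X_{i2}B_{22}X_{2j}$, and $B_{22}$ commutes with $K$. Hence $Q(X)$ does not depend on $X_{13}$, and it changes sign under the invertible map
\begin{equation}
(X_{12},X_{22},X_{23}) \mapsto (X_{12}K,X_{22}K,KX_{23})
\end{equation}
As a form in these $4n-2$ variables, $Q$ thus has equally many positive and negative eigenvalues, and is nonnegative on a subspace of dimension $2n-1$. Together with $X_{13}$ we obtain a subspace of dimension $2n-1+(n-1)^{2}=m^{2}/4$ on which $Q \ge 0$. This proves the bound.
\par
Let us now assume that $U$ is nonderogatory. Adding a multiple of $I$ does not change $\R[U]$, so we may assume that its characteristic polynomial $\pi$ satisfies $\pi(0) \ne 0$. By \eqref{invariance} we may also assume that $U$ is the companion matrix with ones on the subdiagonal and last column $-[\pi_{0},...,\pi_{m-1}]^{T}$. Then \eqref{recurrence} gives $[h_{i+j}]U=[h_{i+j+1}]$, so that $\mathcal{H}_{\pi}U \subseteq \mathcal{H}_{\pi}$.
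\par
The matrix $B \in \mathcal{H}_{\pi}$ with $h_{0}=...=h_{m-2}=0$ and $h_{m-1}=1$ is invertible. Therefore $B\,\R[U]$ is an $m$-dimensional subspace of $\mathcal{H}_{\pi}$, and so is equal to it. The result follows from \eqref{invariance} and Theorem \ref{thm_hankel} with $k=m$.
\end{proof}

Notice that the space $\mathcal{D}$ of diagonal matrices is $\R[\diag(1,...,m)]$, and that $\mathcal{Q}(\mathcal{D})$ is spanned by the products $X_{ij}X_{jl}$.

\begin{Corollary}
\label{cor_diagonal}
The largest index of a form $\sum_{i,j,l} c_{ijl}X_{ij}X_{jl}$ is $\lceil 3m^{2}/4 \rceil$. Also, there is such a form in the $m(m-1)$ off-diagonal entries alone with index at least $m(m-1)-\lfloor m^{2}/4 \rfloor$.
\end{Corollary}

\begin{proof}
The first statement is Lemma \ref{lem_algebra}. For the second, set the $m$ diagonal entries to zero, which lowers the index by at most $m$.
\end{proof}

The second form is a weighting of the graph on ordered pairs $(i,j)$, $i \ne j$, in which $(i,j)$ is adjacent to $(j,l)$. The pairs with $i \le m/2 < j$ are an independent set of size $\lfloor m^{2}/4 \rfloor$. The inertia bound \cite{Cvetkovic1971}, which says that a weighted adjacency matrix has at least as many nonnegative eigenvalues as any independent set has vertices, is therefore attained for these graphs. For some other graphs no weighting attains it \cite{Kwan2023,Sinkovic2016}.

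\section{Index of the Feedback Hessian}

\subsection{Linear Networks}

\begin{Theorem}
\label{thm_linear}
Let the network in \eqref{forward1} and \eqref{forward2} be linear. Then, for all weights, data and convex losses,
\begin{equation}
\ind(H_{u}) \le \lceil 3m^{2}/4 \rceil
\end{equation}
Conversely, let $U$ be nonderogatory, $t \ge m+2$ and $r \ge m$. Then there is a mini-batch for which $U$ is a stationary point of \eqref{squared_loss} with $a=t$, and $\ind(H_{u}) = \lceil 3m^{2}/4 \rceil$.
\end{Theorem}

\begin{proof}
For the feedback $\tilde{U}=U+X$ the states are $\bv{z}_{p}^{(s)} = \sum_{j=0}^{s-1} \tilde{U}^{j}(W\bv{x}_{p}^{(s-j)}+\bv{b})$. Hence every readout can be written as
\begin{equation}
g(\tilde{U}) = \sum_{j=0}^{t-1} \tr(C_{j}\tilde{U}^{j})
\label{linear_readout}
\end{equation}
Its second order terms have the form $\tr(C_{j}U^{i_{1}}XU^{i_{2}}XU^{i_{3}})$, so that $Q_{g} \in \mathcal{Q}(\R[U])$. The bound follows from Lemmas \ref{lem_hessian} and \ref{lem_algebra}.
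\par
Conversely, for $W=I$ and $\bv{b}=\bv{0}$ every function \eqref{linear_readout} is a final readout. Indeed, for $p \le m$ let $\bv{e}_{p}^{(t)}$ be column $p$ of $I$ and let $\bv{x}_{p}^{(t-j)}$ be column $p$ of $C_{j}$, while for $p>m$ let them be zero. For any matrix $A$ and $0 \le j \le m-1$ the function
\begin{equation}
\tr\left( A(\tilde{U}-U)\tilde{U}^{j}(\tilde{U}-U) \right)
= \tr(A\tilde{U}^{j+2}) - \tr\left( (AU+UA)\tilde{U}^{j+1} \right) + \tr(UAU\tilde{U}^{j})
\label{sandwich}
\end{equation}
has the form \eqref{linear_readout}, because $j+2 \le t-1$. Its left-hand side is $\tr(AXU^{j}X)+O(||X||^{3})$. Summing such functions, we obtain every form in $\mathcal{Q}(\R[U])$ as $Q_{g}$ with $G=0$. It remains to apply Lemmas \ref{lem_algebra} and \ref{lem_hessian}.
\end{proof}

Notice that the gradient of this readout with respect to $W$ is the transpose of $\sum_{j}C_{j}U^{j}$, which vanishes for \eqref{sandwich}. If we append a copy of the mini-batch with inputs and targets negated, the gradient with respect to $\bv{b}$ vanishes as well. The example is then stationary for all parameters of the layer.

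\subsection{ReLU Networks}

\begin{Theorem}
\label{thm_relu}
Let \eqref{forward1} and \eqref{forward2} define a ReLU network. Then the largest index of $H_{u}$ over all weights, mini-batches and convex losses is given by \eqref{relu_values}. It is attained at a stationary point $U$ of \eqref{squared_loss} with $a=t$. For $t=3$ the matrix $U$ may be arbitrary, and for $t \ge 4$ it may be any matrix without zero entries.
\end{Theorem}

\begin{proof}
For $t \le 2$ we have $Q_{g}=0$ in \eqref{GQ}. For $t=3$ we have
\begin{equation}
Q_{g}(X) = \sum_{p=1}^{r} \bv{v}_{p}^{(3)^{T}} X J_{p}^{(2)} X \bv{z}_{p}^{(1)}
\end{equation}
which lies in $\mathcal{Q}(\mathcal{D})$, because the Jacobians are diagonal. The upper bounds follow from Lemma \ref{lem_hessian} and Corollary \ref{cor_diagonal}.
\par
For the examples, fix $U$ and any neurons $i_{1},...,i_{t}$. With $W=I$ and $\bv{b}=\bv{0}$ we can choose the inputs one after another so that $\bv{y}^{(s)}$ equals $1$ in component $i_{s}$ and $-1$ elsewhere. These signs persist for nearby inputs and nearby $\tilde{U}=U+X$, and therefore
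\begin{equation}
z_{i_{t}}^{(t)} = \sum_{s=1}^{t} \left( \tilde{u}_{i_{t}i_{t-1}} \cdots \tilde{u}_{i_{s+1}i_{s}} \right) x_{i_{s}}^{(s)}
\label{walks}
\end{equation}
where the empty product is $1$. Subtracting the outputs of two sequences that differ slightly in $x_{i_{s}}^{(s)}$ isolates one product in \eqref{walks}. Thus the product of the entries of $\tilde{U}$ along any walk with at most $t-1$ edges is a final readout near $U$.
\par
For $t=3$ it follows that
\begin{equation}
(\tilde{u}_{ij}-u_{ij})(\tilde{u}_{jl}-u_{jl}) = X_{ij}X_{jl}
\end{equation}
is a final readout. Hence every form in $\mathcal{Q}(\mathcal{D})$ occurs as $Q_{g}$ with $G=0$, and we may choose one of index $\lceil 3m^{2}/4 \rceil$. For $t \ge 4$ we can also use the products $\tilde{u}_{ij}\tilde{u}_{ji}\tilde{u}_{ij}$, so that
\begin{equation}
-\sum_{i,j} \frac{\tilde{u}_{ji}}{u_{ji}} (\tilde{u}_{ij}-u_{ij})^{2} = -||X||_{F}^{2} + O(||X||^{3})
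\end{equation}
is a final readout with $G=0$ and index $m^{2}$. In both cases Lemma \ref{lem_hessian} completes the proof.
\end{proof}

Notice that with four time steps the feedback matrix can be a smooth strict local maximum, which is impossible for a weight matrix of a ReLU FNN \cite{Botev2017}.
\par
The construction in Theorem \ref{thm_hankel} adds forms of very different scales, so some of its negative eigenvalues may be tiny. The next result shows that the constant $3/4$ does not depend on eigenvalues that vanish as $m$ grows. We use the theorem of Erd\H{o}s and Hanani \cite{Erdos1963}: for fixed $n$ and $m \to \infty$, there are $(1-o(1))\frac{m(m-1)}{n(n-1)}$ subsets of $\{1,...,m\}$ of size $n$, any two of which share at most one element.

\begin{Corollary}
\label{cor_robust}
For every $0<\delta<3/4$ there is $c>0$ such that, for all large $m$, there is a stationary point at which at least $(3/4-\delta)m^{2}$ eigenvalues of $H_{u}$ are less than $-c||H_{u}||_{2}$. This holds for linear networks with $t=m+2$, and for ReLU networks with $t=3$.
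\end{Corollary}

\begin{proof}
Fix $n \ge 2$ with $1/(4(n-1))<\delta$. By Corollary \ref{cor_diagonal}, there is a combination $Q^{*}$ of the products $X_{ij}X_{jl}$ of off-diagonal entries of an $n \times n$ matrix with at least
\begin{equation}
n(n-1) - \frac{n^{2}}{4} = \left( \frac{3}{4} - \frac{1}{4(n-1)} \right) n(n-1)
\end{equation}
negative eigenvalues. Scale it to have spectral norm $1$, and choose $c>0$ so that these eigenvalues are less than $-2c$.
\par
Let $Q \in \mathcal{Q}(\mathcal{D})$ be the sum of copies of $Q^{*}$, placed on the principal submatrices given by the subsets above. Different copies use disjoint variables. Hence $Q$ has norm $1$ and, for large $m$, at least $(3/4-\delta)m^{2}$ eigenvalues less than $-2c$. The proofs of Theorems \ref{thm_linear} and \ref{thm_relu}, with $U=\diag(1,...,m)$, give readouts with $Q_{g}=Q$ and $G=0$. We conclude by taking $\rho$ large in Lemma \ref{lem_hessian}.
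\end{proof}

\subsection{Mini-Batch of a Given Size}

\begin{Theorem}
\label{thm_batch}
Let the network be defined in \eqref{forward1} and \eqref{forward2} with $t \ge 3$, and let $k=\min\{r(t-2),2m-1\}$. Then, for all piecewise affine activations, weights, data and convex losses,
\begin{equation}
\ind(H_{u}) \le \phi(k) = km - \lfloor k^{2}/4 \rfloor
\end{equation}
For every $m$, $r$ and $t$ equality holds for some such activation and the loss \eqref{squared_loss} with $a=1$. A stationary point with negative definite $H_{u}$ is possible if and only if $r(t-2) \ge 2m-1$.
\end{Theorem}

\begin{proof}
The terms of $Q_{g}$ in \eqref{GQ} correspond to the $r(t-2)$ pairs $(p,s)$ with $3 \le s \le t$. Let us order these pairs lexicographically.
\par
Since $\phi(2m-1)=m^{2}$, for the upper bound we may assume that $k=r(t-2)$. Call the first $\lfloor k/2 \rfloor$ pairs early and the others late. Consider the matrices $X$ with
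\begin{equation}
X\bv{z}_{p}^{(s-2)}=\bv{0} \text{ for early } (p,s) \qquad \text{and} \qquad X^{T}\bv{v}_{p}^{(s)}=\bv{0} \text{ for late } (p,s)
\end{equation}
They form a space of dimension at least $(m-\lfloor k/2 \rfloor)(m-\lceil k/2 \rceil)$, on which the late terms vanish. If $(p,s)$ is early, then so are $(p,3),...,(p,s)$. Hence $X$ annihilates $\bv{z}_{p}^{(1)},...,\bv{z}_{p}^{(s-2)}$, and \eqref{tangent} gives $\bv{d}_{p}^{(s-1)}=\bv{0}$. Thus the early terms vanish too, and the bound follows from \eqref{phi} and Lemma \ref{lem_hessian}. In particular, $H_{u}$ is not negative definite if $r(t-2)<2m-1$.
\par
For the example, let $\bv{w}_{j}=\bv{w}(j)$. Theorem \ref{thm_hankel} with the roots $1,...,k$ gives matrices $A_{j}$ such that
\begin{equation}
Q(X) = \sum_{j=1}^{k} \tr(A_{j}X\bv{w}_{j}\bv{w}_{j}^{T}X) = \sum_{j=1}^{k} \bv{w}_{j}^{T}XA_{j}X\bv{w}_{j}
\label{batch_form}
\end{equation}
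has index at least $\phi(k)$. After a small perturbation all $A_{j}$ are invertible.
\par
Take $U=0$, $W=I$, $\bv{b}=\bv{0}$ and distinct inputs, so that the points $\bv{y}_{p}^{(s)}=\bv{x}_{p}^{(s)}$ are distinct. We may prescribe the value and the Jacobian of $\bv{f}$ at each of them. Indeed, surround the points by disjoint closed cubes $\Omega_{i}$. For affine functions $\lambda_{i}$ and large $\gamma$, the piecewise affine function $\max_{i}\{\lambda_{i}(\bv{y})-\gamma\,\text{dist}_{\infty}(\bv{y},\Omega_{i})\}$ equals $\lambda_{i}$ on $\Omega_{i}$, and we define each component of $\bv{f}$ in this way.
\par
Let $c_{j}=(-1)^{j}\binom{k}{j}$. If $(p,s)$ is the $j$-th pair and $j \le k$, we prescribe
\begin{equation}
\bv{z}_{p}^{(s-2)}=\bv{w}_{j}, \qquad \bv{z}_{p}^{(s-1)}=\bv{w}_{j+1}, \qquad J_{p}^{(s-1)}=A_{j}/c_{j}, \qquad \bv{v}_{p}^{(s)}=c_{j}\bv{w}_{j}
\end{equation}
These prescriptions agree for consecutive pairs of the same sequence. Let also $\bv{v}_{1}^{(2)}=c_{0}\bv{w}_{0}$, and let all remaining states and vectors $\bv{v}_{p}^{(s)}$ be zero and all remaining Jacobians be $I$. Since $U=0$ and the Jacobians are invertible, \eqref{backward} can be solved for the vectors $\bv{e}_{p}^{(s)}$. Moreover, \eqref{tangent} becomes $\bv{d}_{p}^{(s-1)}=J_{p}^{(s-1)}X\bv{z}_{p}^{(s-2)}$. Therefore,
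\begin{equation}
Q_{g}=Q \qquad \text{and} \qquad G = \sum_{j=0}^{k} (-1)^{j}\binom{k}{j} \bv{w}(j)\bv{w}(j+1)^{T}
\end{equation}
and Lemma \ref{lem_hessian} gives equality in the bound. Finally, up to sign, each entry of $G$ is the $k$-th finite difference of a polynomial of degree at most $2m-2$. If $k=2m-1$, then $G=0$, so that $U$ is a stationary point of index $m^{2}$.
\end{proof}

Notice that for $k=r(t-2) \le m$ the leading term $km$ is already attained by linear and ReLU networks. Take $U=0$ and positive inputs, so that all Jacobians are $I$. Let $S$ be an invertible matrix with positive entries. For the $j$-th pair $(p,s)$, let $\bv{x}_{p}^{(s-2)}$ be column $j$ of $S$ and let $\bv{e}_{p}^{(s)}$ be column $j$ of $-S^{-T}$. With $Y=S^{-1}XS$ we obtain $Q_{g}=-\sum_{j \le k}\sum_{i \le m}Y_{ji}Y_{ij}$. This form has one negative eigenvalue for each pair $j \le i$ with $j \le k$, and so its index is $km-k(k-1)/2$.
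\par
For a single sequence the low rank form of the gradient also determines the largest index at a stationary point.

\begin{Corollary}
Let $r=1$ in Theorem \ref{thm_batch}. Then the largest index of $H_{u}$ at a stationary point is $mn$, where $n=\min\{m,\lfloor (t-1)/2 \rfloor\}$.
\end{Corollary}

\begin{proof}
We have $G=VZ^{T}$, with $V=[\bv{v}^{(2)},...,\bv{v}^{(t)}]$ and $Z=[\bv{z}^{(1)},...,\bv{z}^{(t-1)}]$. If $G=0$, then $\rank(V)+\rank(Z) \le t-1$, so one of the two ranks is at most $n$. The form $Q_{g}$ vanishes when $V^{T}X=0$, and also when $XZ=0$. One of these subspaces has codimension at most $mn$, which proves the bound.
\par
Conversely, $t-2 \ge 2n-1$, so the proof of Theorem \ref{thm_batch} gives an example with $n$ neurons, $k=2n-1$, $G=0$ and negative definite $Q$ in \eqref{batch_form}. Repeat it with the vectors $\bv{w}_{j}$ padded by zeros and with $\diag(A_{j},I)$ in place of $A_{j}$. Then $G=0$ and
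\begin{equation}
Q_{g}(X) = Q(X_{11}) + \tr(MX_{12}X_{21})
\end{equation}
where $X$ is partitioned into blocks of sizes $n$ and $m-n$, and the $n \times n$ matrix $M=\sum_{j=1}^{k}\bv{w}_{j}\bv{w}_{j}^{T}$ is invertible. The second term is a nondegenerate pairing of $X_{12}$ with $X_{21}$, so the index is $n^{2}+n(m-n)=mn$. Lemma \ref{lem_hessian} completes the proof.
\end{proof}

\section{Conclusion}

We have determined how far the convexity of a feedforward layer extends to the feedback matrix of an RNN. In linear networks, and in ReLU networks with three time steps, $\lfloor m^{2}/4 \rfloor$ eigenvalues of the Hessian are always nonnegative and all the others can be negative. From four ReLU steps on, all of them can be negative. For general piecewise affine activations we have found the largest index for every width, sequence length and mini-batch size.
\par
These are worst-case results. The examples use specially chosen data with large errors, and do not describe the index along a typical training run. We have also not determined the exact value for linear networks with $3 \le t \le m+1$, or for linear and ReLU networks with a small mini-batch, where for $k=r(t-2) \le m$ our bounds differ by about $k^{2}/4$.

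\end{document}
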